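# Does trimming by interdistances keep the principal components in order?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gervini (2012) proposed to estimate functional principal components after trimming the observations with the largest $\alpha$-radii. For independent symmetric scores this preserves the set of eigenfunctions, but possibly not their order. We study the order at the population level. For Gaussian processes we prove that it is preserved, whatever the spectrum, if $\alpha\le 1/2$ and at most half of the distribution is downweighted. Neither restriction can be dropped. The result does not extend to elliptical distributions: for every $\alpha$ and every weight function there is a Gaussian scale mixture whose first two components are interchanged. Finally, we show that a weighted average of the squared radii preserves the order for all Gaussian scale mixtures and all weight functions if and only if the averaging measure has a non-increasing density.

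*Key Words:* Data Depth; Elliptical Distributions; Fisher Consistency; Log-Concavity; Robust Statistics.

## 1 Introduction

A functional principal component analysis usually reports two or three components and discards the others. A robust method must therefore rank the directions of variability correctly, as well as find them. In the fluorescence data analyzed by Gervini (2012), for example, enzyme activity is associated with the second component, and a method that ranked this direction fifth would hide it.

Gervini's method measures the outlyingness of an observation by its $\alpha$-radius, the radius of the smallest ball around it that holds a fraction $\alpha$ of the data. Observations with large radii are downweighted. He proved that the resulting covariance operator has the correct eigenfunctions when the scores are independent and symmetric, and he pointed out that his argument does not guarantee their order. To our knowledge, it has not been established that the first trimmed component targets the first principal component, even for Gaussian data without outliers.

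More is known about other methods. The spherical components of Locantore et al. (1999) have the correct order at elliptical distributions (Boente et al. 2014), with eigenvalues drawn closer together (Dürre et al. 2016). Palombi et al. (2017) proved that truncating a normal vector to a ball preserves the order, and Raymaekers and Rousseeuw (2019) studied more general radial weights. Fisher consistency results are also available for projection pursuit (Bali et al. 2011) and for trimming around subspaces (Croux et al. 2017). The arguments for radial weights use the fact that the weight treats all directions alike. The $\alpha$-radius does not: its level sets depend on the whole distribution, and they can be *shorter* in a direction of larger variance.

We show that this distortion never changes the order for a Gaussian process under the tuning Gervini recommends (Theorem 1). For Gaussian scale mixtures it can change the order under every tuning (Theorem 3). We then determine exactly which averages of the squared radii are free of this defect (Theorem 4). Section 2 gives the definitions, Section 3 the results and Section 4 two examples. All proofs are in the technical supplement that follows.

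## 2 Trimmed components based on interdistances

### 2.1 Radii and weights

Let $X$ have distribution $P$ in a separable Hilbert space. For $0<\alpha<1$, the $\alpha$-radius $r_\alpha(v)$ is the $\alpha$-quantile of $\|X-v\|$.

A *weight function* with trimming proportion $\beta\in(0,1)$ is a non-increasing $g:[0,1]\to[0,\infty)$ that is positive exactly on $[0,1-\beta)$. The weight of $v$ is $w(v)=g[G\{r_\alpha(v)\}]$, where $G$ is the distribution function of $r_\alpha(X)$. *Hard trimming* takes $g=\mathbb I_{[0,1-\beta)}$. Gervini uses $\alpha=1/2$, with either hard trimming and $\beta\le1/2$, or a *soft* weight that equals 1 on $[0,.5]$ and decreases to 0 at $.8$.

The function $w$ has bounded support, so weighted moments exist. We consider only cases in which $E\,w(X)>0$, since otherwise the trimmed covariance is undefined.

### 2.2 The model

By equivariance we take the center to be zero, and assume that
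$$X=W^{1/2}\sum_k\lambda_k^{1/2}Z_k\phi_k. \tag{1}$$
Here the $\phi_k$ are orthonormal, $\lambda_1\ge\lambda_2\ge\cdots>0$ is a finite or summable sequence, the $Z_k$ are i.i.d. and symmetric, $W>0$ is independent of them, and the series converges almost surely.

When the $Z_k$ are standard normal, $X$ is a *Gaussian scale mixture*, and it is *Gaussian* if also $W=1$. Gaussian scale mixtures are elliptical, and in infinite rank they are essentially the only elliptical distributions (Boente et al. 2014).

The weight is unchanged when a coordinate changes sign. Hence the weighted mean is zero, and the weighted covariance operator has eigenfunctions $\phi_k$ with eigenvalues
$$\tilde\lambda_k=\lambda_k\,\frac{E\{w(X)WZ_k^2\}}{E\{w(X)\}}.$$
Equal eigenvalues remain equal. We say that trimming *preserves the order* if $\lambda_j>\lambda_k$ implies $\tilde\lambda_j>\tilde\lambda_k$. This is Fisher consistency of the ordered eigenspaces.

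## 3 Properties of the trimmed components

### 3.1 Gaussian processes

**Theorem 1.** *Let $X$ be Gaussian, let $\alpha\le1/2$, and let $g$ be constant on $[0,1/2)$. If $\lambda_j>\lambda_k$, then*
$$1<\tilde\lambda_j/\tilde\lambda_k\le\lambda_j/\lambda_k .$$

There is no condition on the dimension, on the decay of the eigenvalues or on their gaps. The theorem covers the soft weight and all hard trimming with $\beta\le1/2$, including the maximal-breakdown choice $\alpha=\beta=1/2$.

Some restriction on both $\alpha$ and $g$ is needed, although we do not claim that $1/2$ is the best constant in either place.

**Proposition 2.**

*(a) For every $g$ there are an $\alpha<1$ and a bivariate Gaussian distribution with $\lambda_1>\lambda_2$ and $\tilde\lambda_1<\tilde\lambda_2$.*

*(b) For every $\alpha$ and $\beta$ there are a weight function with trimming proportion $\beta$ and a four-dimensional Gaussian distribution with $\lambda_3>\lambda_4$ and $\tilde\lambda_3<\tilde\lambda_4$.*

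Thus Theorem 1 cannot follow from symmetry alone. Its proof uses the condition on $\alpha$ to bound the distortion of the retained region. It then shows that a region holding half of the probability can tolerate that much distortion.

### 3.2 Gaussian scale mixtures

**Theorem 3.** *For every $\alpha\in(0,1)$ and every weight function there is a finite-dimensional Gaussian scale mixture, with $W$ taking at most three values, such that $\lambda_1>\lambda_2$ and $\tilde\lambda_1<\tilde\lambda_2$.*

The mixture depends on the tuning. It has a smooth unimodal density and moments of all orders, and both the classical and the spherical principal components are correctly ordered for it.

### 3.3 Averaged radii

It is natural to try combining several coverage levels. For a probability measure $J$ on $(0,\alpha]$, with $\alpha<1$, define
$$r_J^2(v)=\int r_a^2(v)\,J(da),$$
and use $r_J$ in place of $r_\alpha$ in the weights. A point mass gives Gervini's radius. The uniform distribution on $(0,\alpha]$ gives the distance to a measure of Chazal et al. (2011), which is related to the outlier score of Angiulli and Pizzuti (2002).

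**Theorem 4.** *Fix $\beta\in(0,1)$. The following are equivalent.*

1. *$J$ has a non-increasing density on $(0,1)$.*
2. *Trimming by $r_J$ preserves the order for every Gaussian scale mixture and every weight function with trimming proportion $\beta$.*
3. *The same holds for every model (1) whose scores have a positive density $f$ such that $u\mapsto\log f(e^u)$ is strictly concave.*

This suggests replacing the distance to the $\lceil\alpha n\rceil$th closest observation by the root mean square distance to the $\lceil\alpha n\rceil$ closest observations.

For $\alpha\le1/2$ this change retains Gervini's asymptotic breakdown guarantee $\min(\alpha,\beta)$. Indeed, suppose that fewer than $\min(\alpha,\beta)n$ observations are replaced, and break ties in rank arbitrarily. The untouched observations have bounded radii. At least one of them is trimmed, so every retained observation has a bounded radius. It also has an untouched observation among its neighbors, and is therefore bounded.

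## 4 Examples

**Gervini's simulations.** His uncontaminated designs use normal and Student $t$ scores. For normal scores, Theorem 1 shows that the 20% hard, 50% hard and soft estimators all have the correct population target. Student densities, including the Cauchy, satisfy condition 3 of Theorem 4. The root mean square version therefore has the correct target in all of these designs.

**Two noise levels.** Take $\alpha=1/2$ and 20% hard trimming. The proof of Theorem 3 uses two groups of nearly equal size with proportional covariances and many small eigenvalues. In the limit, the less dispersed group is kept whole and the other is trimmed along $\phi_1$ only. As the dispersions move apart, trimming multiplies $\lambda_1/\lambda_2$ by a factor tending to $E\{Z^2\mid |Z|\le\Phi^{-1}(.8)\}\approx.215$. So the first component can lose its place even when $\lambda_1=4.6\lambda_2$.

## Technical supplement

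Throughout, $\Gamma_a$ denotes a Gamma variable with shape $a$ and scale 1. Terms in a sum of random variables are independent.

### S.1 Three lemmas

The first lemma rests on the closure of log-concave distribution functions under convolution, an idea that goes back to Barlow et al. (1963).

**Lemma 5.** *Let $R\ge0$ be infinitely divisible without drift, with a Lévy density $\ell$ such that $e^{y/c}\ell(y)$ is non-increasing. Then $R+c\Gamma_1$ has a log-concave density.*

*Proof.* Truncate $\ell$ to $\ell_n(y)=\min\{\ell(y),ne^{-y/c}\}$ and approximate Poisson sums by binomial sums. This exhibits $R$ as a weak limit of sums of independent variables whose law $\nu$ is an atom at 0 plus a multiple of $\ell_n(y)dy$. Log-concavity passes to weak limits, so it suffices to treat such sums.

The measure $e^{y/c}\nu(dy)$ has a concave distribution function on $[0,\infty)$. It is therefore the image of Lebesgue measure on an interval under a convex map $\psi$. If $h$ is non-decreasing and log-concave, then so is $\int h\{x-\psi(u)\}du$, because marginals of log-concave functions are log-concave (Prékopa 1973). Start from $h=c^{-1}\mathbb I_{[0,\infty)}$, apply this once for each summand, and multiply by $e^{-x/c}$. ∎

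Let $f$ be a log-concave density that is positive on $(0,\infty)$ and zero on $(-\infty,0)$, and let $t>0$. Put
$$h(y)=\frac{f(t-y)}{f(t)},\qquad M=\int_0^\infty h .$$
Then
$$h(y)\le e^{y/N}\quad(y\ge0)\qquad\text{whenever}\quad 0<N\le\int_{-\infty}^0h. \tag{2}$$
Indeed, $h(y)\le e^{\kappa y}$ on $\mathbb R$ for some $\kappa$, and $\kappa>0$ forces $N\le1/\kappa$.

**Lemma 6.** *If $\int_0^tf\le1/2$, then $\int_0^\infty ye^{-y}h(y)\,dy\le\frac{10}9\int_0^\infty e^{-y}h(y)\,dy$.*

*Proof.* By (2), $h(y)\le e^{y/M}$. We use a standard sign-change comparison (Karlin and Studden 1966). Let $I=\int_0^\infty e^{-y}h$. For $k\ge1-1/I$, let $h_k(y)=e^{ky}\mathbb I\{0\le y\le l\}$, with $l$ chosen so that $\int e^{-y}h_k=I$. By log-concavity there is $y_1\le l$ such that $h-h_k$ is non-negative on $[0,y_1)$, non-positive on $(y_1,l)$ and non-negative beyond $l$.

At $k=1-1/I$ we have $l=\infty$, so $\int ye^{-y}h_k>\int_0^\infty ye^{-y}h$. As $k\to\infty$ the left side tends to 0. Fix $k$ giving equality. Then $(h-h_k)e^{-y}$ is orthogonal to affine functions on $[0,\infty)$.

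Integrating it against $e^y$ minus its secant at $y_1$ and $l$ gives $\int h_k\le M$. Also $k\le1/M$, since otherwise $h<h_k$ on $(0,l)$ and the integral against $y-l$ would be positive. Hence $kl\le\log2$.

It remains to bound the mean of the density proportional to $e^{-y}h_k$. We may assume $l>1$. The mean increases with $k$ for fixed $l$, so it is at most $l\{1/z-1/(e^z-1)\}$, where $z=l-\log2$. This is at most $10/9$ exactly when
$$z+\frac{10z^2}{e^z-1-z}\ge9\log2=6.238\ldots$$
For $z\le2$ the fraction exceeds 9. For $z\ge2$ the left side exceeds $z+10z^2e^{-z}$, which is greater than 7 at $z=2$. The only interior local minimum of this last function has $z>5$ and $10z(z-2)e^{-z}=1$. Its value there is $z+z/(z-2)>6.6$. ∎

**Lemma 7.** *Let $b_n=4^{-n}\binom{2n}n$ and, for $i=1,2$,*
$$U_i(\xi)=\sum_{n\ge0}b_n\frac{\xi^{n+i}}{(n+i)!},\qquad V_i(\xi)=\sum_{n\ge0}\frac{\xi^{n+i}}{(n+i)!}.$$
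*For every bounded positive random variable $\xi$, we have $EU_2/EU_1\le1.23\,EV_2/EV_1$.*

*Proof.* We first show that $D=1.23\,U_1V_2-U_2V_1$ is non-negative. The coefficient of $\xi^m/m!$ in $D$ vanishes for $m<3$, and otherwise equals
$$\Delta_m=m(1.23-b_{m-3})+\sum_{n=2}^{m-2}\binom mn d_n,\qquad d_n=1.23\,b_{n-1}-b_{n-2}.$$
Here $d_2=-.385$, $d_3=-.03875$, $d_n>0$ for $n\ge4$, and $d_5,d_6,d_7>.02$. For $m\ge12$, both $\binom m5$ and $\binom m6$ are at least $12\binom m2$, and $\binom m7\ge3\binom m3$. Hence $\Delta_m>0$ for $m\ge12$. The other values, rounded down, are:

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $\Delta_m$ | .69 | .61 | .0375 | −.9044 | −1.9168 | −2.269 | −.3045 | 7.556 | 28.829 |

With $\xi=4.5x$ they give
$$D/\xi^3\ge.115+.114x-.115x^3-.156x^4-.104x^5-.007x^6+.077x^7+.121x^8 .$$
This is positive, by the arithmetic–geometric mean inequalities
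$$x^3\le\tfrac57x+\tfrac27x^8,\quad x^4\le\tfrac12+\tfrac12x^8,\quad x^5\le\tfrac27+\tfrac57x^7,\quad x^6\le\tfrac14+\tfrac34x^8 .$$

Thus $U_2/V_1\le1.23\,(U_1/V_1)(V_2/V_1)$. The ratio $U_1/V_1$ decreases because $b_n$ does, whereas $V_2/V_1$ increases. Apply Chebyshev's covariance inequality under the law of $\xi$ reweighted by $V_1$. ∎

### S.2 The shape of the retained region

Let $X$ be Gaussian and put $\theta_k=2\lambda_k$. For $v$ in the closed span of the $\phi_k$, let $x_k=\langle v,\phi_k\rangle^2/\theta_k$. Then $Q=\|X-v\|^2$ is distributed as $\sum_k\theta_k\Gamma_{1/2+N_k}$, with independent $N_k\sim\text{Poisson}(x_k)$. So $Q$ is infinitely divisible, with Lévy density
$$\sum_k\Big(\frac1{2y}+\frac{x_k}{\theta_k}\Big)e^{-y/\theta_k}. \tag{3}$$

Fix $t>0$ and define
$$F(x)=P(Q\le t),\qquad A(\theta)=E\{e^{-(t-Q)/\theta};\,Q\le t\}.$$
The function $A$ is positive and increasing, and $A(\theta)/\theta$ is the density of $Q+\theta\Gamma_1$ at $t$. Differentiating the Poisson probabilities gives
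$$\partial F/\partial x_k=P(Q+\theta_k\Gamma_1\le t)-P(Q\le t)=-A(\theta_k). \tag{4}$$

For a spherical level set, $A(\theta_k)$ would be proportional to $\theta_k$. The next lemma limits how much faster it can grow.

**Lemma 8.** *Suppose $F(x)\le1/2$ and $0<\theta<\theta_1$.*

*(a) $A(\theta_1)/A(\theta)\le(\theta_1/\theta)^{1.21}$.*

*(b) If also $\theta\le\theta_2$, then $\theta A'(\theta)\le\frac{41}{30}A(\theta)$.*

*Proof.* Rescale so that $\theta=1$ and $\theta_1=c>1$.

(a) The density $f$ of $Q+c\Gamma_1$ is log-concave by Lemma 5. It has $f(t)=A(c)/c$ and mass $F-A(c)$ to the left of $t$. Since $F\le1/2$, (2) holds with $N=M+2c$. Write $1+\delta=\int_0^\infty e^{-y}h$. The density of $Q+c\Gamma_1+\Gamma_1$ at $t$ equals both $(1+\delta)f(t)$ and $\{A(c)-A(1)\}/(c-1)$. Therefore
$$cA(1)/A(c)=1-(c-1)\delta. \tag{5}$$

Among functions $0\le h\le e^{y/N}$ of mass $M$ on $[0,\infty)$, the integral $\int e^{-y}h$ is largest when $h=e^{y/N}$ on an initial interval. This gives
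$$(N-1)\delta\le1-(N+M)(1+M/N)^{-N}\le1-2(M+1)e^{-M}.$$
Now $M+12(M+1)e^{-M}\ge5$ for $M\ge0$. Indeed, this function equals 12 at 0, and its only interior local minimum has $M>3.75$ and value $M+1+1/M>5$. Hence
$$(N-1)\delta\le1-\frac{5-M}{2c+4}=\frac{N-1}{2c+4}.$$
By (5), $A(c)/A(1)\le c(2c+4)/(c+5)$.

Finally, $.21\log c-\log\{(2c+4)/(c+5)\}$ vanishes at $c=1$. Its only local minimum in $(1,\infty)$ is at $(51+\sqrt{641})/14$, where it exceeds $.001$. This proves (a).

(b) Write $Q=R+c\Gamma_{1/2}+\Gamma_{1/2}$ in distribution, where the Lévy density of $R$ is (3) minus $(e^{-y/c}+e^{-y})/(2y)$. Since $\theta_2\ge1$ and
$$\frac{e^{-y/\theta_2}-e^{-y}}y=\int_{1/\theta_2}^1e^{-sy}ds,$$
this Lévy density is a positive mixture of functions $e^{-sy}$ with $s\ge1/c$. So the density $f$ of $R+c\Gamma_1$ is log-concave. This variable is stochastically larger than $Q$, so Lemma 6 applies to $f$.

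Let $\zeta=1-1/c$ and $Y=t-R$. The variable $c\Gamma_{1/2}$ is a mixture of the $\Gamma_{1/2+n}$ with weights $c^{-1/2}b_n\zeta^n$. Likewise, $c\Gamma_1$ is a mixture of the $\Gamma_{1+n}$ with weights $c^{-1}\zeta^n$. The densities at $t$ of $Q+\Gamma_i$ and of $R+c\Gamma_1+\Gamma_i$ are therefore
$$c^{-1/2}\zeta^{-i}E\{e^{-Y}U_i(\zeta Y);Y>0\}\quad\text{and}\quad c^{-1}\zeta^{-i}E\{e^{-Y}V_i(\zeta Y);Y>0\}.$$
For $i=1,2$ the first expression equals $A(1)$ and $A'(1)$, respectively, and the second equals $\int_0^\infty y^{i-1}e^{-y}f(t-y)dy$. Apply Lemma 7 to $\zeta Y$ reweighted by $e^{-Y}\mathbb I\{Y>0\}$, and then Lemma 6. We obtain $A'(1)/A(1)\le1.23\cdot\frac{10}9=\frac{41}{30}$. ∎

### S.3 Proof of Theorem 1

At a random $v\sim P$, the coordinates $x_k=Z_k^2/2$ are independent $\Gamma_{1/2}$ variables. Since $F$ is strictly decreasing in $x_1$, the radius has a continuous distribution.

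The function $g$ is almost everywhere a positive mixture of indicators $\mathbb I_{[0,p)}$ with $p\ge1/2$. After clearing denominators, both claimed inequalities are linear in $w$. So we may take $w=\mathbb I_K$, where $K=\{F\ge\alpha\}$ for some $t$ and $P(K)\ge1/2$. Then $\tilde\lambda_i=\lambda_iu_i$, with $u_i=E(Z_i^2\mid K)$.

Put $c=\lambda_j/\lambda_k$. Let $\gamma=1.21$ if $\lambda_j=\lambda_1$, and $\gamma=41/30$ otherwise. By Lemma 8,
$$A(\theta_j)\le c^\gamma A(\theta_k)\quad\text{wherever }F\le1/2. \tag{6}$$

*Step 1: distances to the boundary.* For $x\in K$ define $\tau_i\ge0$ by $F(x+\tau_i\mathbf e_i)=\alpha$, where $\mathbf e_i$ is the $i$th unit vector. Size-biasing $\Gamma_{1/2}$ adds an independent $\Gamma_1$, so
$$u_i=E(1-e^{-\tau_i}\mid K).$$
By (4) and the monotonicity of $A$, we have $\tau_1\le\tau_j\le\tau_k$. Thus $u_1\le u_j\le u_k$, which gives the upper bound in the theorem.

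For $\rho>c^\gamma$, follow $F$ along the segment from $x+\tau_j\mathbf e_j$ to $x+\rho\tau_j\mathbf e_k$. It starts at $\alpha\le1/2$, and by (4) and (6) its derivative is negative whenever $F\le1/2$. It therefore never exceeds $\alpha$. Letting $\rho\downarrow c^\gamma$ gives $\tau_k\le c^\gamma\tau_j$.

Define $u(\rho)=E(1-e^{-\rho\tau_j}\mid K)$ for $\rho\ge1$. Then $u(1)=u_j$ and $u(c^\gamma)\ge u_k$.

*Step 2: a differential inequality.* We claim that
$$\Lambda:=\frac{u}{\rho u'}\ \ge\ \eta(u):=\{1-\min(u,2/3)\}^{-3/5}. \tag{7}$$
Let $q_n=E\{e^{-\rho\tau_j}(\rho\tau_j)^n/n!\mid K\}$. Then $q_0=1-u$, $q_1=\rho u'$ and $\Lambda=\sum_{n\ge1}q_n/q_1$.

Given the other coordinates, $K$ has the form $\{x_j\le x^*\}$, and $\tau_j=x^*-x_j$. Moreover, $\rho x_j$ is distributed as $\Gamma_{1/2}$ plus an independent non-negative variable. Integrating out this $\Gamma_{1/2}$ gives, for some random variable $T$,
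$$q_n\propto E(e^{-T}T^{n+1/2};T>0)\big/\,\Gamma(n+3/2).$$
With $s=q_1/q_0$, Jensen's inequality yields $q_n/q_0\ge(3s/2)^n\,\Gamma(3/2)/\Gamma(n+3/2)$. Hence
$$\Lambda\ge1+\tfrac35s+\tfrac9{35}s^2+\tfrac3{35}s^3+\tfrac9{385}s^4 .$$

Write $\eta(u)=z^3$ and $y=1-1/z$, so that $0<y<1/5$. We have $s\Lambda=u/(1-u)\ge z^5-1$. If $\Lambda<z^3$, then $s>(z^5-1)/z^3\ge5y$, and so
$$\Lambda\ge1+3y+6.4y^2+10y^3+14y^4\ge(1-y)^{-3}=z^3 .$$
The second inequality holds because the difference divided by $y^2$ is decreasing and is positive at $y=1/5$. This contradiction proves (7).

We may assume $u_j<u_k$, since otherwise there is nothing left to prove. Let $\bar\eta(a,b)$ be the mean of $\eta$ on $[a,b]$ with respect to $du/u$. Integrating (7) gives
$$\gamma\log c\ge\bar\eta(u_j,u_k)\log(u_k/u_j).$$
It remains to show that $\bar\eta(u_j,u_k)>\gamma$, for then $u_k<cu_j$, that is, $\tilde\lambda_k<\tilde\lambda_j$.

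*Step 3: using $P(K)\ge1/2$.* The function $\bar\eta$ is non-decreasing in both arguments. For $b\le2/3$, Jensen's inequality gives $\bar\eta(a,b)\ge\eta\{L(a,b)\}$, where $L(a,b)=(b-a)/\log(b/a)$. The logarithmic mean $L$ is symmetric, concave and at least $\sqrt{ab}$.

A sum of $u_i$ over $d$ distinct indices is at least the mean of $\chi^2_d$ conditioned to lie below its median. For $d=1,2,3$ these means exceed $.1426$, $.6137$ and $1.2207$.

If $\lambda_j=\lambda_1$, take $a=\min(u_j,.30685)$ and $b=.6137-a$. Then $.1426\le a\le b\le u_k$, so $L(a,b)\ge L(.1426,.4711)>.2748$. Therefore
$$\bar\eta(u_j,u_k)\ge\eta(.2748)>1.212>\gamma .$$

If $\lambda_j<\lambda_1$, then $u_1\le u_j$ gives $2u_j\ge.6137$ and $2u_j+u_k\ge1.2207$. Take $a=\min(u_j,.4069)$ and $b=1.2207-2a$. Then $a\le b\le\min(u_k,2a,2/3)$, so $L(a,b)\ge\sqrt{ab}\ge(2a+b)/3=.4069$. Therefore
$$\bar\eta(u_j,u_k)\ge\eta(.4069)>1.368>41/30=\gamma .\qquad∎$$

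### S.4 Proofs of Theorem 3 and Proposition 2(a)

Let $Y=(\lambda_1^{1/2}Z_1,\lambda_2^{1/2}Z_2)$ be Gaussian with $\lambda_1>\lambda_2$, and let $\rho_a$ be its $a$-radius. For fixed $y$, as $r\to\infty$,
$$\log P(\|Y-y\|>r)=-\frac{r^2-2r|y_1|}{2\lambda_1}+O(\log r).$$
The lower bound comes from the first coordinate alone. For the upper bound, if $\|Y-y\|=s$, then completing the square in $Y_2-y_2$ gives $Z_1^2+Z_2^2\ge(s^2-2s|y_1|)/\lambda_1-O(1)$. Consequently,
$$|y_1|<|y_1'|\ \Longrightarrow\ \rho_a(y)<\rho_a(y')\quad\text{for all }a\text{ near }1. \tag{8}$$

*Proposition 2(a).* Take $X=Y$. By (8), as $\alpha\to1$ the rank $G\{r_\alpha(X)\}$ converges to $U=2\Phi(|Z_1|)-1$. So $\tilde\lambda_2\to\lambda_2$ and $\tilde\lambda_1\to\kappa\lambda_1$, where $\kappa=E\{g(U)Z_1^2\}/Eg(U)<1$ depends only on $g$. Choose $\kappa<\lambda_2/\lambda_1<1$. ∎

*Theorem 3, first case.* Suppose that $g$ is non-constant on at least one of $(0,\alpha)$ and $(\alpha,1)$. For $a\in(\alpha,1)$, let $W=1$ with probability $\alpha/a$, and let $W$ equal a fixed number greater than 1 otherwise. Put
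$$X=W^{1/2}\big(Y,\ d^{-1/3}Z_3,\dots,d^{-1/3}Z_{d+2}\big).$$
For an independent copy $X'$, as $d\to\infty$,
$$\|X-X'\|^2=d^{1/3}(W+W')+\|W^{1/2}Y-W'^{1/2}Y'\|^2+o_P(1).$$
The conditional $\alpha$-quantile given $X$ is thus reached within the group $W'=1$, at level $a$:
$$r_\alpha^2(X)=d^{1/3}(W+1)+\rho_a^2(W^{1/2}Y)+o_P(1).$$

Let $d\to\infty$ and then $a\to1$. By (8), $G\{r_\alpha(X)\}$ converges to the rank $U$ of $(W,|Z_1|)$ in lexicographic order. Hence
$$\tilde\lambda_1/\tilde\lambda_2\to\kappa\lambda_1/\lambda_2,\qquad \kappa=E\{g(U)WZ_1^2\}/E\{g(U)W\}.$$
Given $W$, the rank $U$ increases with $Z_1^2$ and is uniform on $(0,\alpha)$ or on $(\alpha,1)$. The strict form of Chebyshev's covariance inequality gives $\kappa<1$. Since $\kappa$ does not depend on the eigenvalues, we can choose $\kappa<\lambda_2/\lambda_1<1$.

*Second case.* What remains is hard trimming with $1-\beta=\alpha$. Work in $\mathbb R^2$, with any $\lambda_1>\lambda_2$. Let $\nu_\sigma$ be the law of $\sigma Y$, let $B(v,r)$ denote a ball, and put
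$$K=\{v:\nu_\sigma B(v,1)\ge\Phi(1)\}.$$
As $\sigma\to0$, the radial function of this convex set is $1-\sigma s(\varphi)+o(\sigma)$ uniformly in the angle, where $s^2(\varphi)=\lambda_1\cos^2\varphi+\lambda_2\sin^2\varphi$.

Let $\epsilon=\{\pi-\operatorname{area}(K)\}/\{\nu_\sigma(K)-\Phi(1)\}$, which is positive and $O(\sigma)$. Let $\mathcal M$ be Lebesgue measure plus $\epsilon\nu_\sigma$. Then $m:=\mathcal M(K)=\pi+\epsilon\Phi(1)$, and
$$\int_K(v_1^2-v_2^2)\,d\mathcal M=-\sigma\int_0^{2\pi}s(\varphi)\cos2\varphi\,d\varphi+o(\sigma). \tag{9}$$
Fix $\sigma$ small enough that (9) is negative and $K$ lies in the open unit disc. The sets $K_r=\{v:\mathcal MB(v,r)\ge m\}$ satisfy $K_1=K$, and $\mathcal M(K_r)$ is continuous and strictly increasing near $r=1$.

For small $\delta>0$ take
$$P=(\alpha-m\delta)\nu_\delta+\epsilon\delta\,\nu_\sigma+(1-\alpha+m\delta-\epsilon\delta)\nu_{\sigma'},$$
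with $\sigma'$ chosen so that the last term has density $\delta$ at the origin. As $\delta\to0$,
$$PB(v,r)=\alpha+\delta\{\mathcal MB(v,r)-m+o(1)\}$$
locally uniformly on $\|v\|<r$, while $PB(v,r)\to0$ uniformly on closed subsets of $\|v\|>r$.

For $r$ near 1, the set $\{r_\alpha\le r\}$ therefore converges boundedly to $K_r$. Its probability is $\alpha+\delta\{\mathcal M(K_r)-m+o(1)\}$. So the trimming threshold tends to 1, and $\delta^{-1}E\{w(X)(X_1^2-X_2^2)\}$ tends to the negative number (9). ∎

### S.5 Proofs of Theorem 4 and Proposition 2(b)

**Lemma 9.** *Let $X$ be a $d$-dimensional Gaussian scale mixture with $W$ bounded away from 0. Let $t_a$ be the $a$-quantile of $\|X\|^2$, and put*
$$c_k=\int E(Z_k^2\mid\|X\|^2=t_a)\,J(da).$$
*If $c_j>c_k$, then for every $\beta$ some weight function with trimming proportion $\beta$ gives $\tilde\lambda_j<\tilde\lambda_k$ under trimming by $r_J$.*

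*Proof.* Let $f$ be the density of $\|X\|^2$. Apply (4) conditionally on $W$, and use size-biasing, to get
$$P(\|X-v\|^2\le t)=P(\|X\|^2\le t)-f(t)\sum_kv_k^2\,E(Z_k^2\mid\|X\|^2=t)+o(\|v\|^2).$$
By the implicit function theorem,
$$r_a^2(v)=t_a+\sum_kv_k^2\,E(Z_k^2\mid\|X\|^2=t_a)+o(\|v\|^2).$$

The density of $X$ is smooth, positive and even. For bounded $v$ and $r$ it follows that $\|\nabla_vPB(v,r)\|\le Cr^d\|v\|$ and $\partial_rPB(v,r)\ge r^{d-1}/C$. So $|r_a^2(v)-t_a|\le C'\|v\|^2$ for $\|v\|\le1$, uniformly in $a\le\alpha$. Dominated convergence gives
$$r_J^2(v)=r_J^2(0)+\sum_kc_kv_k^2+o(\|v\|^2).$$

By Anderson's (1955) inequality, $PB(v,r)$ is non-increasing along rays from the origin, so $r_J$ is non-decreasing along them. Its small sublevel sets are thus asymptotically ellipsoids $\sum c_kv_k^2\le\epsilon$, on which the density is asymptotically constant. For $g=\mathbb I_{[0,p)}$ we get $\tilde\lambda_j/\tilde\lambda_k\to c_k/c_j<1$ as $p\to0$. Fix a small $p$ and add a small multiple of $\mathbb I_{[0,1-\beta)}$ to $g$. ∎

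*Proposition 2(b).* Take the eigenvalues $(1,1,2\epsilon,\epsilon)$ and put $T=2\epsilon Z_3^2+\epsilon Z_4^2$. Conditioning on $\|X\|^2=t_\alpha$ reweights $(Z_3,Z_4)$ by $e^{T/2}\mathbb I\{T\le t_\alpha\}$. Hence $c_k=(1-\lambda_k)^{-1}+o(\epsilon)$ for $k=3,4$. For small $\epsilon$ we have $c_3>c_4$, and Lemma 9 applies. ∎

*Theorem 4, $1\Rightarrow3$.* We use a transposition argument in the spirit of Hollander et al. (1977). Let $\lambda_j>\lambda_k$. Now write $x_i=\langle x,\phi_i\rangle$, let $x^*$ be $x$ with $x_j$ and $x_k$ interchanged, and let $P^*$ be the law of $X^*$. Put $D=\{|x_j|>|x_k|\}$.

Given $W$ and the other scores, $(X_j,X_k)$ has density proportional to $f(x_j/\sigma_j)f(x_k/\sigma_k)$, with $\sigma_j>\sigma_k$. By strict concavity of $\log f(e^u)$, this exceeds the transposed density almost everywhere on $D$. So on $D$ the measure $P-P^*$ is positive, invariant under sign changes, and equivalent to both $P$ and $P^*$.

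Let $v\in D$ and $\psi(s)=(t-s)_+$. Then
$$E\psi(\|X-v\|^2)-E\psi(\|X-v^*\|^2)=\int_D\{\psi(\|x-v\|^2)-\psi(\|x-v^*\|^2)\}\,d(P-P^*). \tag{10}$$
Average the integrand over the signs of $x_j$ and $x_k$. The two squared distances take the values $C\pm2|x_jv_j|\pm2|x_kv_k|$ and $C\pm2|x_jv_k|\pm2|x_kv_j|$, with the same $C$. For either choice of sign,
$$(|x_jv_j|\pm|x_kv_k|)^2-(|x_jv_k|\pm|x_kv_j|)^2=(x_j^2-x_k^2)(v_j^2-v_k^2)\ge0 .$$
Since $\psi$ is convex, $\psi(C+2s)+\psi(C-2s)$ is non-decreasing in $|s|$. So (10) is non-negative. Now
$$\int_0^ar_u^2(v)\,du=\max_t\big\{at-E(t-\|X-v\|^2)_+\big\},$$
and $J$ is a mixture of uniform laws on intervals $(0,a]$. Therefore $r_J(v)\le r_J(v^*)$ and $w(v)\ge w(v^*)$ on $D$. It follows that
$$E\{w(X)(X_j^2-X_k^2)\}\ge\int_D(x_j^2-x_k^2)\,w(x)\,d(P-P^*).$$
The right side is positive, since otherwise $w$ would vanish almost everywhere on $D$, and hence almost everywhere.

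*$3\Rightarrow2$.* The normal density satisfies the condition.

*$2\Rightarrow1$.* Suppose that $J$ has no non-increasing density. Its distributional derivative then fails to be non-positive. So some smooth $\omega\ge0$ with compact support in $(0,1)$ has $\int\omega'\,dJ<0$. Add a small multiple of $a(1-a)$ to $\omega$, keeping this inequality.

Let $\log W$ have quantile function $y(a)=\int_{1/2}^a1/\omega$. Its density $p$ is positive on $\mathbb R$ and satisfies $(\log p)'\{y(a)\}=\omega'(a)$. In particular, $|(\log p)'|\le C$ for some constant $C$.

Take normal scores, $\lambda_1=2/d$ and $\lambda_2=\cdots=\lambda_d=1/d$, and put $S=\sum\lambda_kZ_k^2$. Conditioning on $\|X\|^2=t_a$ reweights the scores by $\psi(S)=p(\log t_a-\log S)$. Gaussian integration by parts gives
$$d\,E(Z_1^2-Z_2^2\mid\|X\|^2=t_a)=\frac{E\{(4Z_1^2-2Z_2^2)\psi'(S)\}}{E\psi(S)} .$$

As $d\to\infty$, we have $S\to1$ in probability, with bounded moments of every fixed positive or negative order, and $\log t_a\to y(a)$. Also $|\psi'(S)|\le C\psi(S)/S$ and $|\log\{\psi(S)/\psi(1)\}|\le C|\log S|$. For large $d$ the right side is therefore bounded uniformly in $a$, and it tends to $-2\omega'(a)$. Thus
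$$d(c_1-c_2)\to-2\int\omega'\,dJ>0 .$$

Fix $d$ with $c_1>c_2$, and replace $W$ by its conditional law given $W>\epsilon$. This multiplies $\psi(S)$ by $\mathbb I\{S<t_a/\epsilon\}$, which can only lower the conditional mean of $S$. That mean is bounded uniformly in $t_a$, and $Z_k^2\le dS$. By dominated convergence, $c_1>c_2$ persists for small $\epsilon$. Lemma 9 now contradicts statement 2. ∎
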